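# Deadline-Aware V2G Discharging Auctions: The Optimal Leading Constant of the Competitive Ratio for Small Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge computing system can meet an emergency demand response goal by migrating workload and by buying energy from electric vehicles (EVs) that arrive online, have soft deadlines, and share $H$ discharging ports. Wang, Jiao, Zhu, and Zhang gave a truthful auction for this problem whose competitive bound grows with $H$ and with the spread of the discharging rates. We remove both dependencies and determine the best leading constant. Suppose that migration alone can meet each goal, at marginal cost at most $u$, and that energy from either source costs at least $\ell>0$ per unit. Let $\theta=u/\ell$, and let $\delta$ be $1/H$ plus the ratio of the largest rate to the smallest goal. We give a deterministic, truthful posted-price auction with competitive ratio $1+(c^*+\delta)\theta$. Here $c^*\approx0.442$ is an explicitly defined absolute constant. When the rates, the horizon, and $H$ are otherwise unrestricted, no randomized online algorithm has a ratio below $1+c^*(\theta-1)$, however small $\delta$ is. The two bounds therefore differ by less than $0.452$ as $\delta\to0$. A variant has ratio $1+0.619\,\theta$ for every $\delta$.

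**Index Terms**—Demand response, edge computing, V2G, posted prices, competitive analysis, lower bounds.

## 1 Introduction

During Emergency Demand Response (EDR), an edge system must cut its grid consumption by a prescribed amount in every time slot. It can move workload to more efficient edges, or it can buy energy from parked EVs through Vehicle-to-Grid (V2G) equipment. Wang et al. [1] model the purchase as an online auction in which each EV receives a binding discharging schedule on arrival. Their main theorem bounds the competitive ratio of their mechanism, E³DR, for the total social cost.

That theorem leaves the achievable ratio open. Let $\theta$ be the ratio of the highest unit cost of migration to the lowest unit cost of energy. Rejecting every bid is $\theta$-competitive. The bound of [1] is of order at least $H\theta$ in the nondegenerate cases described in Section 5, and it comes with no lower bound.

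The difficulty is that every slot has two scarce quantities. Its *goal* limits the energy worth buying, so an EV placed in the wrong slot can be wasted. Its *ports* limit the number of EVs, so a slow EV can block a fast one that arrives later. An adversary can alternate between these two threats, and the best defense against one weakens the defense against the other.

We solve this trade-off with a constant $c^*$ defined in Section 3.2. We prove that $1/e<c^*<0.452$; numerically, $c^*\approx0.442$. Throughout, migration alone is assumed able to meet each goal, as any online guarantee of feasibility requires. With $\delta$ as in the abstract, our results are as follows.

1. A deterministic, truthful, individually rational auction has ratio $1+(c^*+\delta)\theta$ if $u$ bounds the marginal migration cost (Theorem 3). It needs no knowledge of future workloads, bid prices, or rates.
2. If $u$ bounds only the unit costs of individual migrations, the ratio is the larger of that quantity and $(1+c^*+\delta)u/q$, where $q$ is the smallest such cost. The first quantity is the larger whenever $q\ge4\ell$.
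3. For coarse inputs, a simpler price rule replaces $c^*+\delta$ by $0.619$ in both bounds (Theorem 4).
4. No randomized online algorithm, truthful or not, has a ratio below $1+c^*(\theta-1)$, even for arbitrarily small $\delta$ and a known linear migration cost (Theorem 5). The hard inputs use a long horizon, many ports, and widely spread rates.

Both bounds come from one family of plane curves. The mechanism reads its prices from a single curve, and the lower bound shows that no pricing can do better than the best curve.

## 2 System Model and Problem Formulation

### 2.1 System Modeling

We use the model of [1].

**Edge System:** Slot $t\in[T]$ has a goal $R_t$, known in advance. Slots with $R_t=0$ need no energy and are ignored. Moving a unit of workload from edge $k$ to edge $j$ costs $r_{kj}\ge0$ and saves energy $h_{kj}$. If EVs deliver energy $Z$ in slot $t$, the migration cost is

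$$F_t(Z)=\min_{o\ge0}\Big\{\sum_{k,j}r_{kj}o_{kj}:\ \sum_{k,j}h_{kj}o_{kj}\ge R_t-Z,\ \ \sum_k o_{kj}\le W_{jt},\ \ \sum_j o_{kj}\le V_{kt}\Big\}.$$

The capacities $W_{jt}$ and workloads $V_{kt}$ are revealed only in slot $t$. We assume $F_t(0)<\infty$.

Over the pairs with $h_{kj}>0$, let $q=\min r_{kj}/h_{kj}$, and let $u\ge\max r_{kj}/h_{kj}$ be a known number. A feasible migration can be scaled down, so

$$q(R_t-Z)^+\le F_t(Z)\le u(R_t-Z)^+. \tag{1}$$

We call $u$ a *marginal bound* if also $F_t(Z)-F_t(Z')\le u(Z'-Z)$ for all $t$ and $0\le Z\le Z'$. Binding capacities can make this a stronger requirement than (1).

**Auction with Deadlines:** Bid $i$ specifies an arrival slot $t_i$, an energy $C_i$, a rate $s_i$, a deadline $d_i$, a price $b_i$, and a nondecreasing penalty $g_i$ with $g_i(0)=0$. A schedule is a set $S\subseteq\{t_i,\dots,T\}$ of at most $w_i=\lfloor C_i/s_i\rfloor$ slots. Its cost is

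$$\mathrm{cost}_i(S)=b_i+g_i\big((\max S-d_i)^+\big),\qquad \mathrm{cost}_i(\emptyset)=0.$$

The schedule and the payment are fixed before the next bid is seen.

**Parameters:** Let $\ell>0$ satisfy $\ell\le q$ and $b_i\ge\ell C_i$ for all $i$. Put

$$\theta=\frac u\ell,\qquad \delta=\frac1H+\frac{\max_i s_i}{\min_t R_t}.$$

### 2.2 Problem Formulation

The social cost minimization problem $P$ is

$$\min\ \sum_i\mathrm{cost}_i(S_i)+\sum_tF_t\Big(\sum_{i:\,t\in S_i}s_i\Big)\quad\text{s.t.}\quad|\{i:t\in S_i\}|\le H\ \ \forall t.$$

We write OPT for its offline optimum and ALG for the cost of an online algorithm. The algorithm is $\beta$-competitive if $\mathbb E[\mathrm{ALG}]\le\beta\,\mathrm{OPT}$ on every input.

## 3 Online Algorithm Design

### 3.1 Overview

Within slot $t$, we measure energy in units of $R_t$, money in units of $uR_t$, and ports in units of $H$. The slot keeps a remaining budget $y$ and a fraction $m$ of free ports. The budget determines an energy price $\lambda$. The free ports determine a threshold $1-\eta$, the energy per port for which nothing is paid. An EV is offered $\lambda$ per unit of energy above this threshold.

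### 3.2 Price Curves and the Constant $c^*$

For $x\in[0,1)$, let $L(x)=-\ln(1-x)$ and $M(x)=L(x)-x$. For $K>0$, define the curve

$$\mathcal C_K=\big\{(y,m)=\big(\eta M(\lambda),\ \lambda L(\eta)\big):\ \lambda,\eta\in(0,1),\ M(\lambda)L(\eta)=K\big\}.$$

As $\lambda$ rises from $0$ to $1$:

- $\eta$ falls from $1$ to $0$;
- $y=M(\lambda)(1-e^{-K/M(\lambda)})$ rises from $0$ to $K$;
- $m=K\lambda/M(\lambda)$ falls from $\infty$ to $0$.

Let $\lambda_K(y)$ be the parameter $\lambda$ of the curve point with first coordinate $y$, with $\lambda_K(y)=1$ for $y\ge K$. Let $\eta_K(m)$ be the parameter $\eta$ of the curve point with second coordinate $m$, with $\eta_K(0)=0$. Both functions are continuous, nondecreasing in their argument, and nonincreasing in $K$. For $m>0$, $\eta_K(m)\to1$ as $K\to0$.

For $y,m>0$, the product $M(\lambda_K(y))L(\eta_K(m))$ is nonincreasing in $K$ and tends to infinity as $K\downarrow y$. It therefore equals $K$ at exactly one value, $\kappa(y,m)$. This is the index of the unique curve through $(y,m)$. The function $\kappa$ is nondecreasing in both arguments, and $K\le\kappa(y,m)$ means that $(y,m)$ lies on or above $\mathcal C_K$. Put $\kappa(y,0)=0$.

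For $y>0$, define the potential

$$\Phi_K(y,m)=\int_0^m\big(1-\eta_K(v)\big)\,dv-\int_y^\infty\Big(\frac1{\lambda_K(v)}-1\Big)dv .$$

It is nondecreasing in $y$ and $m$.

**Lemma 1.** *At a point of $\mathcal C_K$ with parameters $(\lambda,\eta)$, we have $\Phi_K=\lambda\eta$. If $K\le\kappa(y,m)$, then $0<\Phi_K(y,m)\le\lambda_K(y)\eta_K(m)$.*

*Proof.* Along the curve,

$$\Big(\frac1\lambda-1\Big)dy=\eta\,d\lambda+\frac{(1-\lambda)M(\lambda)}{\lambda}\,d\eta,\qquad (1-\eta)\,dm=\lambda\,d\eta+(1-\eta)L(\eta)\,d\lambda. \tag{2}$$

Differentiating $M(\lambda)L(\eta)=K$ shows that the last terms of these two identities sum to zero. Hence $d\Phi_K=d(\lambda\eta)$. Both $\Phi_K$ and $\lambda\eta$ vanish at the limit point $(K,0)$, which proves the first claim. Positivity above the curve follows by monotonicity.

Since $d\lambda/d\eta<0$, the second identity gives $1-\eta_K(v)\le\tilde\lambda(v)\eta_K'(v)$, where $\tilde\lambda(v)$ is the parameter $\lambda$ of the curve point at height $v$. Start at the curve point vertically below $(y,m)$, or at $(y,0)$ if $y\ge K$. The claimed upper bound is an equality there. Between that point and $(y,m)$ we have $\tilde\lambda(v)\le\lambda_K(y)$, so integration proves the bound. □

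**Definition 1.** A pair $(c,K)\in(0,1)\times(0,\infty)$ is *admissible* if $K\le\kappa(c,1)$ and $\Phi_K(c,1)\ge1-c$. The constant $c^*$ is the infimum of $c$ over admissible pairs.

**Lemma 2.** *The infimum is attained by a pair $(c^*,K^*)$, and $1/e<c^*<0.452$.*

*Proof.* Let $v$ solve $vL(v)=1$; then $v>0.7405$. The parameters $\lambda=\eta=v$ give the curve point $(1-v^2,1)$, whose potential is $v^2$. Thus some admissible pair has $c=1-v^2<0.452$.

The relation $m=\lambda L(\eta)$ with $\lambda<1$ gives $\eta_K(m)>1-e^{-m}$ for $m>0$. Every admissible pair therefore satisfies

$$1-c\le\int_0^1(1-\eta_K)<1-1/e.$$

For admissible pairs with $c\le0.452$, we have $K\le\kappa(1,1)$. Also $K$ is bounded away from zero, because the integral tends to $0$ as $K\to0$. Admissibility is a closed condition, so these pairs form a compact set. □

Numerical quadrature gives $c^*\approx0.442$ and $K^*\approx0.61$. The proofs do not use these estimates.

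### 3.3 Online Algorithm for EV Discharging

Each slot starts at $(y,m)=(c^*,1)$. For a bid of rate $s_i$, it computes

$$\xi_{it}=\Big(\frac{s_i}{R_t}-\frac{1-\eta}{H}\Big)^+,\qquad p_{it}=\begin{cases}uR_t\,\lambda\,\xi_{it},&m>0,\\0,&m=0.\end{cases} \tag{3}$$

If the bid is scheduled in the slot, the state moves continuously in two steps. First $m$ decreases by $1/H$. Then $y$ follows $dy/d\xi=-\lambda$ for a duration $\xi_{it}$, the value already computed in (3). During these motions, $\lambda$ and $\eta$ obey the following rule.

- **Phase 1.** Use $\lambda=\lambda_{K^*}(y)$ and $\eta=\eta_{K^*}(m)$ until $(y,m)$ first touches $\mathcal C_{K^*}$. Let $(\hat\lambda,\hat\eta)$ be the parameters of the point of contact.
- **Phase 2.** From then on, determine $\lambda$ and $\eta$ from $y=\hat\eta M(\lambda)$ and $m=\hat\lambda L(\eta)$. If $y$ reaches $0$, it stays there.

The two rules agree at the point of contact, and contact occurs before either coordinate vanishes. Hence $\lambda$ and $\eta$ are continuous and never increase, $y\ge0$, and $m=0$ implies $\eta=0$.

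**Algorithm 1: Online Auction Mechanism**

1. When bid $i$ arrives, compute $p_{it}$ for all $t\ge t_i$.
2. Among schedules using only slots with $p_{it}>0$, including the empty schedule, choose $S_i$ to maximize $\sum_{t\in S_i}p_{it}-\mathrm{cost}_i(S_i)$.
3. Pay $\sum_{t\in S_i}p_{it}$ and update the slots in $S_i$.
4. In each slot $t$, once its bids have been processed, solve the linear program defining $F_t$ and migrate accordingly.

## 4 Theoretical Analysis

### 4.1 Correctness and Polynomial-Time Complexity

We use real arithmetic. Evaluating a penalty counts as one operation, as does evaluating one of the fixed one-variable functions in the price rule. These are elementary functions, their inverses, and an antiderivative of $1/\lambda_{K^*}$ with its inverse. None depends on the input.

**Theorem 1.** *Algorithm 1 returns a feasible solution of $P$, using $O(T\log T)$ operations per bid and one linear program per slot.*

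*Proof.* A full slot has price zero and is never chosen. The migration program is feasible because $F_t(0)<\infty$. For Step 2, scan the possible last slots in order, keeping the $w_i-1$ largest earlier positive prices and their sum in a heap. Each state update takes $O(1)$ evaluations. □

### 4.2 Truthfulness and Individual Rationality

The utility of a bidder is its payment minus the true cost of its schedule.

**Theorem 2.** *Reporting $(b_i,d_i,g_i)$ truthfully maximizes utility and gives nonnegative utility.*

*Proof.* The prices and the available schedules do not depend on these reports. Under a truthful report, Step 2 selects the bidder's best option, and the empty schedule is always an option. □

### 4.3 Competitive Ratio

We first prove two inequalities for a single slot and then sum them. Fix an optimal offline solution and a slot. In the normalized units of Section 3.1, let:

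- $Q$ be the total payment of Algorithm 1 for the slot, and $z$ the energy it obtains;
- $z^*$ be the offline EV energy in the slot, truncated at $1$;
- $\Pi$ be the sum of the prices that the slot offered to the bids scheduled in it offline.

**Lemma 3.** *With $c'=c^*+\delta$,*

$$Q\le c',\qquad Q+(1-z)^+\le c'+\Pi+(1-z^*). \tag{4}$$

*Proof.* Along the continuous motion of the state, define the deficit

$$D=1-c^*-\int(1-\lambda)\,d\xi-\int(1-\eta)\,|dm|.$$

We claim that $D\le\lambda\eta$ at all times. In Phase 1, $dD=d\Phi_{K^*}$, and initially $D\le\Phi_{K^*}$ by admissibility. Lemma 1 gives the claim in this phase, and gives $D\le\hat\lambda\hat\eta$ at contact.

In Phase 2, $(1-\eta)\,dm=\hat\lambda\,d\eta$. Also $(1-\lambda)\,d\xi=-\hat\eta\,d\lambda$ while $\lambda>0$, and afterwards further motion in $\xi$ only lowers $D$. Therefore

$$D\le\hat\lambda\hat\eta-\hat\eta(\hat\lambda-\lambda)-\hat\lambda(\hat\eta-\eta)=\lambda\eta-(\hat\lambda-\lambda)(\hat\eta-\eta)\le\lambda\eta .$$

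Next, index the bids scheduled in the slot by $j$, and let $\lambda_j,\eta_j,\xi_j$ be the values used to price them. Then $Q=\sum_j\lambda_j\xi_j$ and $z=\sum_j(\xi_j+(1-\eta_j)/H)$. Both $\lambda$ and $\eta$ are monotone with values in $[0,1]$, so comparing these sums with integrals gives

$$Q\le\int\lambda\,d\xi+\frac{\max_is_i}{R_t},\qquad z\ge\int d\xi+\int(1-\eta)\,|dm|-\frac1H .$$

Since $\int\lambda\,d\xi=c^*-y\le c^*$, we obtain $Q\le c'$ and $Q+1-z\le c'+D$. With the final values of $\lambda$ and $\eta$, it follows that $Q+(1-z)^+\le c'+\lambda\eta$.

It remains to show $\lambda\eta\le\Pi+1-z^*$. This is immediate if the slot is full, since then $\eta=0$. Otherwise, every bid was offered at least the price it would be offered in the final state. The offline solution uses at most $H$ bids, so $\Pi\ge\lambda(z^*-1+\eta)$. As $\lambda\le1$, the inequality follows. □

**Theorem 3.** *Let $c'=c^*+\delta$. Algorithm 1 has the following guarantees.*

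*(a) It is $\max\{1+c'\theta,\ (1+c')u/q\}$-competitive. If $q\ge4\ell$, this maximum is $1+c'\theta$.*

*(b) If $u$ is a marginal bound, then*

$$\mathrm{ALG}\le\mathrm{OPT}+c'u\sum_tR_t\le(1+c'\theta)\,\mathrm{OPT}.$$

*Proof.* Let $S_i^*$ be the offline schedules, and let $A^*=\sum_i\mathrm{cost}_i(S_i^*)$. Removing zero-price slots from $S_i^*$ gives an option in Step 2 with the same payment and no greater cost. Bidder $i$ therefore has utility at least $\sum_{t\in S_i^*}p_{it}-\mathrm{cost}_i(S_i^*)$. The social cost equals payments minus utilities plus migration costs. Hence

$$\mathrm{ALG}\le A^*+\sum_t\big[uR_t(Q_t-\Pi_t)+F_t(R_tz_t)\big]. \tag{5}$$

(a) By (1), (4), and (5),

$$\mathrm{ALG}\le A^*+c'u\sum_tR_tz_t^*+(1+c')u\sum_tR_t(1-z_t^*).$$

We have $A^*\ge\ell\sum_tR_tz_t^*$, and the offline migration cost is at least $q\sum_tR_t(1-z_t^*)$. This proves the ratio. If $q\ge4\ell$, then $(1+c')u/q\le(1+c')\theta/4\le c'\theta$, because $c'>1/3$.

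(b) The two inequalities in (4) imply $Q_t+(z_t^*-z_t)^+\le c'+\Pi_t$. Use the first if $z_t\ge z_t^*$, and the second otherwise. The marginal bound gives

$$F_t(R_tz_t)\le F_t(R_tz_t^*)+uR_t(z_t^*-z_t)^+.$$

Substitute both into (5). Finally, $\mathrm{OPT}\ge\ell\sum_tR_t$. □

For coarse inputs, a simpler rule avoids the term $\delta$. Let $\phi=(\sqrt5-1)/2<0.619$, so that $\phi^2=1-\phi$.

**Theorem 4.** *Replace the price of a slot that has a free port by*

$$p_{it}=uR_t\min\big\{\phi-Q,\ \phi\,(s_i/R_t-\phi^2/H)^+\big\},$$

*where $Q$ is its normalized payment so far. Then Theorems 1–3 hold with $c'=\phi$, for every $\delta$.*

*Proof.* Only (4) needs checking. Clearly $Q\le\phi$ and $Q\le\phi z$, so we may assume $z<1$. Each scheduled bid adds at least $\phi^2/H$ to $z-Q$. If the slot is full, this gives $Q+1-z\le1-\phi^2=\phi$.

Otherwise, prices never increase, so $\Pi\ge\phi-Q$ or $\Pi\ge\phi(z^*-\phi^2)$. In the first case,

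$$Q+1-z-\Pi\le(2-1/\phi)Q+1-\phi\le\phi.$$

In the second case, $\Pi+1-z^*\ge\phi(1-\phi^2)=\phi^2$, while $Q+1-z\le1=\phi+\phi^2$. □

### 4.4 Lower Bound

**Theorem 5.** *Fix $\theta>1$ and $\delta_0>0$. No randomized online algorithm for $P$ has a competitive ratio below $1+c^*(\theta-1)$ on the inputs with $u/\ell=\theta$ and $\delta\le\delta_0$. This holds even if $F_t(Z)=u(R_t-Z)^+$ is known in advance and truthfulness is not required.*

We first show that a finite pricing game for one slot cannot be won (Lemmas 4 and 5). Duality turns this into a hard distribution for one slot (Lemma 6). We then realize that distribution by bids with deadlines.

**The Game:** Fix $c\in(0,c^*)$ and an integer $n$, and put $\varepsilon=1/n$. A *node* is a sequence of at most $n$ *fast* moves and at most $n$ *slow* moves. We write $\nu\preceq\omega$ if $\nu$ is a prefix of $\omega$, and call a nonempty node fast or slow according to its last move. Let $\eta(\omega)$ be $1$ minus $\varepsilon$ times the number of slow moves in $\omega$.

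A fast move supplies energy $\varepsilon$ without using ports. The move into a slow node $\nu$ offers unlimited supply at *density* $1-\eta(\nu)$ units of energy per port.

A *plan* assigns a port usage $x(\nu)\ge0$ to each slow node, with sum at most $1$ along every path. A *tariff* assigns a price $\pi(\nu)\ge0$ to each fast node. At a node $\omega$, define the following, with sums and minima over prefixes of the appropriate kind:

$$m=1-\sum x(\nu),\qquad z=\varepsilon\cdot\#\{\text{fast moves}\}+\sum(1-\eta(\nu))x(\nu),$$

$$y=c-\varepsilon\sum\pi(\nu),\qquad \lambda=\min\pi(\nu),\qquad D=1-z-y.$$

We use $\min\emptyset=\infty$ and $\infty\cdot0=0$. The plan and tariff are *winning* if

$$\max\{D,-y\}\le\lambda\eta\quad\text{at every node.} \tag{6}$$

**Lemma 4.** *For a winning pair, $y\ge0$ at every node. Moreover, at every node and for all $\hat\lambda\in(0,1)$ and $\hat\eta\in(0,1]$:*

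*(a) if $\lambda\le\hat\lambda$, then $D\le\hat\lambda(1-e^{-m/\hat\lambda})+\varepsilon$;*

*(b) if $\eta\le\hat\eta$ and $y\le\hat\eta M(\hat\lambda)$, then $D\le\hat\lambda\hat\eta+\varepsilon$.*

*Proof.* Append slow moves until $\eta=0$. This leaves $y$ unchanged, so (6) gives $y\ge0$. For (a) and (b), we may assume $d:=D-\varepsilon>0$.

(a) Let $B(\rho)$ be the energy gained from the appended slow moves of density at most $\rho$. The node reached after these moves has $\eta\le(1-\rho)^++\varepsilon$. By (6), $B(\rho)\ge d-\hat\lambda(1-\rho)^+$. Counting the ports used by all the appended moves gives

$$m\ge\int_0^\infty\frac{B(\rho)}{\rho^2}\,d\rho\ge\int_0^\infty\frac{\big(d-\hat\lambda(1-\rho)^+\big)^+}{\rho^2}\,d\rho .$$

The last integral is infinite if $d\ge\hat\lambda$, and equals $\hat\lambda L(d/\hat\lambda)$ otherwise. This proves (a).

(b) Instead append fast moves until there are $n$ of them. At the end, $z\ge1$ and $y\ge0$, so the deficit is nonpositive.

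Consider an appended move of price $\pi$ that lowers the deficit from $D_1$ to $D_2$. Then $\pi<1$ and $D_1-D_2=\varepsilon(1-\pi)\le\varepsilon$. By (6), $D_2\le\pi\hat\eta$. With $\psi(v)=v^+/(\hat\eta-v^+)$, this move spends

$$\varepsilon\pi=(D_1-D_2)\frac{\pi}{1-\pi}\ge\int_{D_2}^{D_1}\psi(v-\varepsilon)\,dv .$$

The intervals $[D_2,D_1]$ cover $[0,D]$, and the total spending is at most $y$. Thus $d<\hat\eta$ and $y\ge\int_0^d\psi=\hat\eta M(d/\hat\eta)$. Hence $d\le\hat\lambda\hat\eta$. □

**Lemma 5.** *Let $\zeta=(c^*-c)/2$. If $\varepsilon\le\zeta^2/10$, there is no winning pair.*

*Proof.* Suppose there is one. Since $c+\zeta<c^*$, every $K\le\kappa(c,1)$ satisfies

$$\Phi_K(c,1)\le\Phi_K(c+\zeta,1)<1-c-\zeta. \tag{7}$$

At a node with $y,m>0$, define

$$K_1=\inf\{K>0:\lambda_K(y)\le\lambda\},\qquad K_2=\inf\{K>0:\eta_K(m)\le\eta\},\qquad K_0=\max\{K_1,K_2\}.$$

If $0<K_1<\infty$, continuity gives $\lambda_{K_1}(y)=\lambda<1$. Likewise, $\eta_{K_2}(m)=\eta$ if $0<K_2<\infty$. Call a node *live* if $y,m>0$ and $K_0\le\kappa(y,m)$. The root is live, with $K_0=0$.

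Walk from the root until a node is not live. Take a fast move if $K_1\le K_2$, and a slow move otherwise. A fast move preserves $K_2$, and a slow move preserves $K_1$. Along the walk, $K_0$ therefore never decreases, while $\kappa$ never increases.

*An invariant.* We show by induction that every live node on the walk satisfies

$$D\ge\Phi_K(y,m)+\zeta/2\qquad\text{for all }K>0\text{ with }K_0\le K\le\kappa(y,m). \tag{8}$$

Taking $K=\kappa(y,m)$ and using Lemma 1, this implies $D\ge\zeta/2$.

Fix such a node and such a $K$. At this node and all earlier ones, $\lambda_K(y)\le\lambda$ and $\eta_K(m)\le\eta$. At the root, $D-\Phi_K>\zeta$ by (7). We bound the decrease of $D-\Phi_K$ in each move, using primes for the values after the move.

A slow move lowers $D$ by $(1-\eta+\varepsilon)(m-m')$, and lowers $\Phi_K$ by at least $(1-\eta)(m-m')$. All slow moves together thus lose at most $\varepsilon$.

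A fast move of price $\pi$ lowers $D$ by $\varepsilon(1-\pi)$, and lowers $\Phi_K$ by at least $\varepsilon\pi(1/\lambda_K(y)-1)$. It loses at most $\varepsilon(1-\pi/\lambda_K(y))$. Here $\pi\ge\lambda'\ge\lambda_K(y')$. By (6) and induction, also $\pi\ge D'\ge D-\varepsilon\ge\zeta/4$. The loss can be positive only if $\lambda_K(y)>\pi$, so it is at most

$$\frac{4\varepsilon}{\zeta}\big(\lambda_K(y)-\lambda_K(y')\big).$$

These terms telescope. The total loss is at most $\varepsilon+4\varepsilon/\zeta\le\zeta/2$, which proves (8).

At a live node, $\eta>0$ and $z=1-y-D<1$, so both moves are available. The tree is finite, so the walk reaches a node that is not live. Use unprimed symbols for the last live node and primed symbols for its successor. Note that $\zeta/2>2\varepsilon$.

*Case 1: the last move is fast.* Then $D'\ge\zeta/2-\varepsilon>\varepsilon$. Lemma 4(b), with $\hat\eta=1$ and $\hat\lambda\to0$, shows that $y'>0$.

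Let $K=\max\{K_2,\kappa(y',m)\}$, which is in the range of (8). The curve $\mathcal C_K$ has a point $(\hat y,m)$ with $y'\le\hat y\le y$. Let $(\hat\lambda,\hat\eta)$ be its parameters. By (8) and Lemma 1,

$$D'\ge\hat\lambda\hat\eta+\zeta/2-\varepsilon.$$

If $K=K_2$, then $\eta'=\hat\eta$, and Lemma 4(b) gives $D'\le\hat\lambda\hat\eta+\varepsilon$. Otherwise $\hat y=y'$. As the successor is not live, $K_1'>K$, and so $\lambda'<\hat\lambda$. Since $m=\hat\lambda L(\hat\eta)$, Lemma 4(a) gives the same upper bound. Either way we have a contradiction.

*Case 2: the last move is slow.* Then $K_1>0$ and $\lambda<1$. Let $K=\max\{K_1,\kappa(y,m')\}$, again in the range of (8). Since $\lambda_K(y)<1$, the curve $\mathcal C_K$ has a point $(y,\hat m)$, and $m'\le\hat m\le m$. Let $(\hat\lambda,\hat\eta)$ be its parameters. Because $\eta_K\le\eta$ on $[0,m]$, (8) and Lemma 1 give

$$D'\ge\hat\lambda\hat\eta-(1-\hat\eta)(\hat m-m')+\zeta/2-\varepsilon. \tag{9}$$

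If $K=K_1$, then $\lambda'=\hat\lambda$. Apply Lemma 4(a), and bound the concave function $v\mapsto\hat\lambda(1-e^{-v/\hat\lambda})$ by its tangent at $\hat m$. This gives

$$D'\le\hat\lambda\hat\eta-(1-\hat\eta)(\hat m-m')+\varepsilon.$$

Otherwise $\hat m=m'>0$. As the successor is not live, $K_2'>K$, and so $\eta'<\hat\eta$. Lemma 4(b) gives the same upper bound. This contradicts (9). □

A *scenario* is a pair $(\omega,\nu)$ in which $\nu\preceq\omega$ is a fast node, or a pair $(\omega,\bot)$ with $\eta(\omega)=0$. Its meaning is that the slot stops at $\omega$, and the offline solution draws energy $\eta(\omega)$ from the fast supply at $\nu$. A distribution $\mu$ on scenarios is *balanced* if every fast node $\nu$ satisfies

$$\sum_\omega\mu(\omega,\nu)\,\eta(\omega)\le\varepsilon\Pr\nolimits_\mu[\nu\preceq\omega]. \tag{10}$$

**Lemma 6.** *For $n$ as in Lemma 5, there is a balanced $\mu$ with rational probabilities such that every plan has $\mathbb E_\mu\min\{1,z(\omega)\}<1-c$.*

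*Proof.* The balanced distributions form a rational polytope, which is nonempty because of the scenarios $(\omega,\bot)$. The expectation is continuous, linear in $\mu$, and concave in the plan. For such a function on a product of compact convex sets, minimum and maximum can be exchanged [13].

Suppose that every balanced $\mu$ admits a plan of value at least $1-c$. Then a single plan has value at least $1-c$ for every balanced $\mu$. Apply linear programming duality to the minimization over $\mu$. It gives multipliers $\pi(\nu)\ge0$ for (10) such that every scenario $(\omega,\nu)$ satisfies

$$\min\{1,z(\omega)\}+\pi(\nu)\eta(\omega)-\varepsilon\sum_{\text{fast }\nu'\preceq\omega}\pi(\nu')\ge1-c,$$

with the middle term omitted for $\nu=\bot$. Minimizing over $\nu$ gives $(1-z)^+-y\le\lambda\eta$ at every node. This is (6), contradicting Lemma 5.

Hence some balanced $\mu$ has maximum value below $1-c$. This maximum is continuous in $\mu$, so $\mu$ can be taken rational. □

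*Proof of Theorem 5.* Fix $c\in(0,c^*)$, and take $n$ and $\mu$ from Lemma 6. View $\mu$ as a walk from the root that, at each node, either takes a move or stops and names a scenario. Let $N$ be a common denominator of its transition probabilities, and let $G$ be a large multiple of $n$.

Set $T=N^{2n+1}$, $H=G^2$, and $R_t=1$. Use two edges with $h_{kj}=1$, $r_{kj}=u$, and ample workload and capacity. Then $F_t(Z)=u(1-Z)^+$.

*The input.* Label the block $[T]$ by the root. Cut each block labelled by a node into $N$ equal consecutive sub-blocks. Label them by children or scenarios, in exactly the proportions of the walk and in an independent, uniformly random order. Blocks labelled by scenarios are not cut.

A block labelled by a non-root node $\nu$ releases bids in its first slot, before any of its sub-blocks do. For each slot that the block contains, it releases

- $\varepsilon G$ bids of rate $1/G$, if $\nu$ is fast;
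- $H$ bids of rate $(1-\eta(\nu))/H$, if $\nu$ is slow.

Each bid has $C_i=s_i$, $b_i=\ell s_i$, and $g_i(\tau)=u\tau$. Its deadline is the last slot of the block. Thus $\delta\le1/G+1/G^2\le\delta_0$ for large $G$.

*Offline cost.* Give a slot with scenario $(\omega,\nu)$ exactly $\eta(\omega)G$ fast bids from its enclosing block labelled $\nu$. Also give it $H-G$ slow bids from the last slow move in $\omega$, if there is one. The proportions in every block are exact, so (10) guarantees enough fast bids. Each slot uses at most $H$ ports and receives energy between $1-1/G$ and $1$. Therefore every realization has

$$\mathrm{OPT}\le T(\ell+u/G).$$

*Online cost.* Choose a slot $t$ uniformly and independently. Its scenario has law $\mu$. Say that $t$ *reaches* $\nu$ if it lies in a block labelled $\nu$.

The algorithm schedules the bids of a block before seeing anything that depends on the orderings inside that block. Condition on $t$, on the algorithm's random choices, and on all other orderings. The allocation of these bids to $t$ is then fixed, while the scenario of $t$ has law $\mu$ conditioned on reaching $\nu$. So, given that $t$ reaches $\nu$, this allocation is independent of the scenario of $t$.

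For slow $\nu$, let $x(\nu)$ be the expected fraction of the ports of $t$ given to these bids, conditional on reaching $\nu$. Put $x(\nu)=0$ if $\nu$ is never reached. By the independence just shown and the port limit, $x$ is a plan. For fast $\nu$, the conditional expected energy given to $t$ is at most $\varepsilon$, since $t$ is uniform in its block.

Let $Z_t$ be the energy delivered in slot $t$ by bids that meet their deadlines. Its expectation, conditional on a scenario $(\omega,\cdot)$, is at most $z(\omega)$ for the plan $x$. Jensen's inequality and Lemma 6 give $\mathbb E\min\{1,Z_t\}<1-c$. A late bid costs at least as much as migrating its energy. Hence

$$\mathbb E[\mathrm{ALG}]\ge T\,\mathbb E\big[\ell Z_t+u(1-Z_t)^+\big]\ge T\big(\ell+c(u-\ell)\big).$$

Some realization therefore has ratio at least $(1+c(\theta-1))/(1+\theta/G)$. Let $G\to\infty$ and then $c\uparrow c^*$. □

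Letting $\ell/u\to0$ in the same construction shows that $c^*$ is also the best constant in the additive bound of Theorem 3(b).

## 5 Comparison with E³DR

Take $u=\max r_{kj}/h_{kj}$. E³DR pays at most $q$ per unit of energy, so it accepts no bid unless some $b_i/C_i<q$. We may therefore take $\ell=\min_ib_i/C_i<q$.

Theorem 5 of [1] states a ratio $\beta=\gamma+(\gamma-1/\alpha)/(\varepsilon-1)$ in the notation of that paper. Substituting its definition of $\varepsilon$ gives

$$\beta=\frac1\alpha+\Big(\gamma-\frac1\alpha\Big)\frac{q\,R_{\max}s_{\max}}{R_{\min}\min_tn_t}.$$

Here $\gamma=r_{\max}h_{\max}/(r_{\min}h_{\min})\ge u/q$, and $\alpha=\ln(Ts_{\min}/C_{\max})$ is required to be at least $1$. The port prices of [1] satisfy $n_t\le b_{\min}s_{\min}/(HC_{\max})$. Consequently,

$$\beta\ge\Big(1-\frac1{\alpha\gamma}\Big)H\,\frac{s_{\max}}{s_{\min}}\,\frac{R_{\max}}{R_{\min}}\,\theta .$$

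Unless $\alpha\gamma$ is close to $1$, this is of order at least $H\theta$. The guarantee of Theorem 4 is below $1.62\,\theta$ on all inputs.

The nominal experimental ranges of [1] are $H=100$, $T=168$, $s_i\in[2,8]$, $C_i\le40$, and $R_t\in[150,240]$. They give $\beta>300\,\theta$. For the same ranges, Theorem 3(a) gives $\max\{1+0.52\,\theta,\ 1.52\,u/q\}$. This compares worst-case guarantees; we report no experiments.

## 6 Related Work

The closest work is [1], from which we take the model. Choosing a soft-deadline schedule against posted slot prices follows [1] and Zhou et al. [2]. The accounting in (5) is the usual primal-dual argument, as in Buchbinder, Jain, and Naor [3].

The threat of wasting an EV on the wrong slot is that of online matching [4] and AdWords [5]. Their tight ratio $1-1/e$ extends to concave returns [6]. Tight or nearly tight pricing is also known for multiple prices [7], and for fractional multiple knapsacks with rate limits [8]. Those results maximize value with one capacity per offline resource. Kell and Panigrahi [9] allow several budgets per advertiser, also for value maximization. Our objective is cost, and a port limit acts together with an energy goal. The strict inequality $c^*>1/e$ shows that this combination leaves a larger fraction uncovered than matching does.

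For a single demand without a port limit, the related $k$-min search problem has ratio $\Theta(\sqrt\theta)$ [10]. Theorem 5 rules out such growth for $P$.

Two ideas in the lower bound have recent precedents. Feng, Tang, Wang, and Wu [11] recursively replace resources by blocks to carry the $1-1/e$ matching bound over to interval neighborhoods. Our final construction uses this device, with arrivals in time order. Kesselheim, Molinaro, Patton, and Singla [12] study online algorithms through minimax and the posterior expectation of the offline solution. Condition (10) is a posterior constraint of this kind. To our knowledge, the curves $\mathcal C_K$, the two-phase prices, the analysis of the pricing game, and the constant $c^*$ are new.

## 7 Conclusion and Future Work

When $u$ bounds the marginal migration cost and $\delta\to0$, the optimal competitive ratio of the deadline-aware V2G auction lies between $1+c^*(\theta-1)$ and $1+c^*\theta$. Deterministic truthful prices attain the upper bound. Neither randomization nor giving up truthfulness improves the leading constant.

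The exact additive term remains open. So do the best constants for coarse inputs and for a bounded spread of rates, and the exact ratio when $q<4\ell$ and $u$ is not a marginal bound.
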